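# Kernel Regression at Regular and Critical Values of a Common Shock

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies nonparametric regression in one cross-section when a scalar regressor is generated by an infinite-dimensional common shock, $X_i=C(S_i)$. The unobserved characteristics $S_i$ are smoothly distributed on a torus of dimension $d\ge2$ and also enter the outcome, through a smooth, atomless term. The shock is a Gaussian field with power-law spectrum and smoothness $\nu>1$. We ask how fast $E[Y\mid X=x,C]$ can be estimated, and find that the answer can depend on the realized shock. The rate is $n^{-\beta/(2\beta+1)}$, where $\beta=\nu+(d-3)/2$ if $x$ is a regular value of $C$ and $\beta=(d-1)/2$ if it is a critical value. The second case has positive probability exactly when $\nu<2d/(d+1)$. With a kernel of high enough order, the Nadaraya-Watson estimator attains both rates, and its smoothing bias is itself asymptotically mixed normal. With Gaussian errors, no estimator is faster in either case.

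**JEL Classifications:** C13, C14, C21.

**Keywords:** Kernel regression, common shocks, occupation density, critical values, optimal rates

## 1 Introduction

Shocks that move the outcomes of many units usually move their regressors too. Factor models allow for this by letting the regressors load on common factors (Andrews (2005), Pesaran (2006), Bai (2009)). A single cross-section then reveals only the distribution of the data given the realized shock, and the natural nonparametric estimand is $m(x,C)=E[Y\mid X=x,C]$.

The asymptotic theory for this estimand assumes that $m(\cdot,C)$ and the conditional density $f(\cdot|C)$ are twice differentiable. When the shock generates the regressor, however, their smoothness is a consequence of the model. If $X_i=C(S_i)$, conditioning on $X_i=x$ means averaging over the random level set $\{s:C(s)=x\}$.

This paper determines the resulting rate of convergence for differentiable Gaussian shocks with power-law spectrum, and for laws absolutely continuous with respect to theirs. Two forces compete. If the level set contains no critical point, passing from $C$ to a density costs one derivative, while averaging over the level set gains $(d-1)/2$. The effective smoothness is $\nu-1+(d-1)/2$. If the level set contains a critical point, the nearly flat parts of $C$ dominate the bias. The effective smoothness drops to $(d-1)/2$ and no longer depends on $\nu$.

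In each case we obtain the limit distribution of the kernel estimator and, for Gaussian errors, a matching lower bound for all estimators. For example, let $d=2$ and let the shock be Gaussian. The best rate that holds almost surely on the support is $n^{-1/4}$ for every $\nu\in(1,4/3)$. It jumps to $n^{-5/16}$ at $\nu=4/3$, and reaches the familiar $n^{-2/5}$ only at $\nu=5/2$.

Our starting point is Souza-Rodrigues (2016). He allows the shock to be a random function of individual characteristics, and obtains the rate $n^{-2/5}$ for a scalar regressor under the differentiability conditions above. Schafgans and Zinde-Walsh (2026) dispense with a regressor density, but assume a Hölder regression function and bound the bias from above. Here the smoothness is derived, and the bias has an exact order and limit law. Gaussian functions of latent variables also serve as priors for densities (Kundu and Dunson (2014)). In that work, added noise smooths the density.

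The paper also relates to the theory of occupation densities (Geman and Horowitz (1980)), of which $f(\cdot|C)$ is an example. Its unweighted value at a regular level is the Leray measure studied by Oravecz, Rudnick, and Wigman (2008). Hu, Nualart, and Xu (2014) and Jaramillo, Nourdin, Nualart, and Peccati (2023) prove mixed normal limits for occupation functionals of fractional Brownian motion. There the paths are not differentiable, the exponent is deterministic, and the mixing variable is the local time itself. The threshold $2d/(d+1)$ appears in Bagnara, Boutros, De Lellis, and Mayboroda (2026), who prove a Morse-Sard theorem for random fields above it. We are not aware of earlier limit laws or estimation bounds that separate regular from critical levels.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Conditional Densities

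Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. We observe $(Y_i,X_i)$, $i=1,\dots,n$, where

$$X_i=C(S_i),\qquad Y_i=m_1(X_i)+g(S_i)+\varepsilon_i. \tag{1}$$

Neither $S_i\in\mathbb T$ nor $C$ is observed. The evaluation point $x\in\mathbb R$ is fixed.

**Data Generation.** For $\nu>1$, let $Q_\nu$ be the centered Gaussian law on $C^1(\mathbb T)$ with covariance

$$E[C(s)C(t)]=1+\sum_{\lambda\in2\pi\mathbb Z^d\setminus\{0\}}|\lambda|^{-d-2\nu}e^{i\lambda\cdot(s-t)}.$$

This is a factor model $X_i=\sum_jC_j\phi_j(S_i)$, with trigonometric loadings and infinitely many independent factors. The paths have Hölder smoothness of every order below $\nu$.

**Assumption 1** *The law of $C$ is absolutely continuous with respect to $Q_\nu$.*

**Assumption 2** *(i) The pairs $(S_i,\varepsilon_i)$ are i.i.d. and independent of $C$. (ii) $S_i$ has a strictly positive $C^\infty$ density $p$. (iii) $\varepsilon_i$ is independent of $S_i$, with mean zero, variance $\sigma_\varepsilon^2>0$, and $E|\varepsilon_i|^3<\infty$. (iv) $m_1$ and $g$ are $C^\infty$, and the law of $g(S_i)$ has no atoms.*

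By the Cameron-Martin theorem, Assumption 1 permits adding any independent smooth random function to the Gaussian shock.

### 2.1 Regular and Critical Values

Let $\mathcal H$ denote $(d-1)$-dimensional Hausdorff measure. For bounded measurable $w$, define

$$L_w(y)=\int_{\{C=y,\ \nabla C\ne0\}}\frac{w}{|\nabla C|}\,d\mathcal H. \tag{2}$$

**Lemma 1** *Let Assumptions 1 and 2 hold. Versions of the conditional density and regression function are*

$$f(y|C)=L_p(y),\qquad m(y,C)=m_1(y)+L_{pg}(y)/L_p(y).$$

*For each $w$, the point $x$ is almost surely a Lebesgue point of $L_w$.*

The last statement fixes the meaning of $m(x,C)$ at the single point $x$: it is the limit of local averages.

The event that $x$ belongs to the conditional support $C(\mathbb T)$ splits into

$$\Omega_c=\{C(s)=x\text{ and }\nabla C(s)=0\text{ for some }s\},\qquad \Omega_r=\{x\in C(\mathbb T)\}\setminus\Omega_c.$$

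To each event we attach an exponent and a random measure. Write $\varphi_\sigma$ for the $N(0,\sigma^2I)$ density in the relevant dimension. For continuous $w$, put

$$\beta_r=\nu+\frac{d-3}2,\qquad \Lambda_r(w)=\int_{\{C=x\}}\frac{w}{|\nabla C|^{d+2\nu+1}}\,d\mathcal H,$$

$$\beta_c=\frac{d-1}2,\qquad \Lambda_c(w)=(2\pi)^d\lim_{\epsilon\to0}\int w(s)\,\varphi_\epsilon(C(s)-x)\,\varphi_\epsilon(\nabla C(s))\,ds.$$

Let $\nu^*=2d/(d+1)$. From now on, $(\Omega,\beta,\Lambda)$ denotes either $(\Omega_r,\beta_r,\Lambda_r)$ or, when $\nu<\nu^*$, $(\Omega_c,\beta_c,\Lambda_c)$.

**Lemma 2** *Let Assumptions 1 and 2 hold.*

1. *If $\nu\ge\nu^*$, then $\Pr(\Omega_c)=0$.*
2. *If $\nu<\nu^*$, the limit defining $\Lambda_c$ exists in probability and gives a finite random measure.*
3. *Almost surely on $\Omega$, we have $f(x|C)>0$ and $\Lambda\ne0$, and the image of $\Lambda$ under $g$ has no atoms.*
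4. *Under $Q_\nu$, the event $\Omega_r$ has positive probability. So does $\Omega_c$ if $\nu<\nu^*$.*

## 3 Regression Estimator

Write $\psi_h=h^{-1}\psi(\cdot/h)$ and $\widetilde\psi(\xi)=\int e^{-i\xi\cdot u}\psi(u)\,du$. The kernel estimators are

$$\widehat f_h(x)=\frac1n\sum_iK_h(X_i-x),\qquad \widehat m(x)=\frac{\sum_iY_iK_h(X_i-x)}{\sum_iK_h(X_i-x)}.$$

**Condition 1** *$K$ is a real Schwartz function with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<\ell$, where the integer $\ell$ exceeds $\beta_r$.*

**Condition 2** *$h\to0$ and $nh\to\infty$.*

Put $\bar g=L_{pg}(x)/L_p(x)$ and $\sigma^2(x,C)=\sigma_\varepsilon^2+L_{p(g-\bar g)^2}(x)/L_p(x)$. Define

$$\kappa(\psi)=\frac1{2\pi}\int\frac{|\widetilde\psi(\xi)-\widetilde\psi(0)|^2}{|\xi|^{2\beta+1}}\,d\xi,\qquad V=\frac{\kappa(K)\,\Lambda\big(p^2(g-\bar g)^2\big)}{f(x|C)^2},\qquad V_0=\frac{\sigma^2(x,C)}{f(x|C)}\int K^2.$$

By Lemma 2, $V$ and $V_0$ are positive and finite almost surely on $\Omega$. Convergence *stably on $\Omega$* means convergence in distribution conditionally on every $\sigma(C)$-measurable subset of $\Omega$ of positive probability.

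**Proposition 1** *Let Assumptions 1 and 2 and Conditions 1 and 2 hold.*

1. *One can write*
$$\widehat m(x)-m(x,C)=h^\beta B_n+(nh)^{-1/2}U_n,$$
*where $(B_n,U_n)\to(V^{1/2}N_1,V_0^{1/2}N_2)$ stably on $\Omega$. Here $N_1,N_2$ are independent standard normal variables, independent of $C$.*

2. *In particular, if $h=n^{-1/(2\beta+1)}$, then, stably on $\Omega$,*
$$n^{\beta/(2\beta+1)}\big(\widehat m(x)-m(x,C)\big)\to(V+V_0)^{1/2}N_1.$$

3. *Let $\nu<\nu^*$, $h_r=n^{-1/(2\beta_r+1)}$ and $h_c=n^{-1/d}$. Use the bandwidth $h_c$ if*
$$|\widehat f_{h_r}(x)-\widehat f_{2h_r}(x)|>h_r^{(\beta_r+\beta_c)/2},$$
*and $h_r$ otherwise. This single estimator satisfies the conclusion of part 2 on both $\Omega_r$ and $\Omega_c$.*

The next result shows that neither rate is an artifact of kernel smoothing.

**Proposition 2** *Let Assumptions 1 and 2 hold, and let $\varepsilon_i$ be Gaussian. Let $T_n$ be any estimator based on $(Y_i,X_i)_{i\le n}$. It may use knowledge of $m_1$, $g$, $p$, $\sigma_\varepsilon$, and the law of $C$. Then*

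$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\Pr\Big(\Omega\cap\big\{|T_n-m(x,C)|\le\epsilon\,n^{-\beta/(2\beta+1)}\big\}\Big)=0.$$

Thus no estimator is faster on any subset of $\Omega$ of positive probability.

**Remark 1** Under $Q_\nu$ with Gaussian errors, the rate $n^{-2/5}$ is attainable almost surely on $\{x\in C(\mathbb T)\}$ in exactly these cases:

| Dimension | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Smoothness | $\nu\ge5/2$ | $\nu\ge2$ | $\nu\ge8/5$ | $\nu>1$ |

A twice differentiable shock is therefore neither necessary nor sufficient. None of this is visible in the unconditional law of one observation, under which $X_i$ is normal and independent of $S_i$.

**Remark 2** The standardized error $(nh/V_0)^{1/2}(\widehat m(x)-m(x,C))$ is asymptotically standard normal on $\Omega$ if $nh^{2\beta+1}\to0$. Its absolute value diverges if $nh^{2\beta+1}\to\infty$. When $\beta<2$, the usual undersmoothing requirement $nh^5\to0$ does not guarantee valid inference, even about the conditional estimand.

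**Remark 3** Under $Q_\nu$, the unconditional mean square of the bias $E[\widehat f_h(x)\mid C]-f(x|C)$ has exact order $h^{d-1}$ for every $\nu>1$ (see Section A.5). This holds even when $\Omega_c$ is null. A bandwidth based on the unconditional mean squared error then has the wrong order for almost every shock with $x$ in its range.

## 4 Conclusion

In model (1), the smoothness of the shock, the number of latent characteristics, and the realized level set together determine the rate of estimation. We have treated one regressor and differentiable shocks, and our bandwidth rule uses $\nu$ and $d$. Several regressors, the borderline $\nu=1$, and adaptation to unknown $(\nu,d)$ are left for future work.

## A Appendix: Proofs

It suffices to work under $Q_\nu$. Null events, convergence in probability, stable convergence, and the conclusion of Proposition 2 all survive reweighting by an integrable function of $C$.

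The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $h$, $\delta$, $n$ or location. We write $B$ for the closed unit ball, and $O(h^\infty)$ for a quantity smaller than every power of $h$. Put

$$Z_h(\psi,w)=\int_{\mathbb T}w(s)\,\psi_h(C(s)-x)\,ds.$$

### A.1 Preliminaries

**Proof of Lemma 1.** By Fubini's theorem, almost surely $\nabla C\neq0$ almost everywhere. The coarea formula then shows that $L_w$ is the density of the image of $w(s)\,ds$ under $C$. This gives both formulas. The constant Fourier coefficient of $C$ is normal and independent of the others, and it translates $L_w$. Since almost every point is a Lebesgue point, $x$ is one almost surely. ∎

Consequently, whenever $|\psi(u)|\lesssim(1+|u|)^{-2}$,

$$Z_h(\psi,w)\to L_w(x)\textstyle\int\psi\quad\text{a.s.} \tag{3}$$

We use a standard finite-range decomposition (cf. Bauerschmidt (2013)). Let $k=k_0*k_0$, where $k_0\ge0$ is smooth, radial, and supported in $B(0,1/2)$. Normalize it so that $\int_0^\infty t^{d+2\nu-1}\widetilde k(t\lambda)\,dt=|\lambda|^{-d-2\nu}$. Put

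$$\gamma_\delta(\lambda)=\int_0^\delta t^{d+2\nu-1}\widetilde k(t\lambda)\,dt,\qquad \varrho(u)=\int_0^1t^{2\nu-1}k(u/t)\,dt.$$

Fix $\delta_0\le1/10$ with $\gamma_{\delta_0}(0)\le1/2$. The scale $\delta$ always ranges over $\delta_j=2^{-j}\delta_0$.

Since $\widetilde k\ge0$, we can write $C=\sum_{j\ge0}W_j$ with independent smooth stationary Gaussian fields $W_j$. For $j\ge1$, the covariance of $W_j$ has Fourier coefficients $\gamma_{2\delta_j}-\gamma_{\delta_j}$. For $\delta=\delta_j$, set

$$A_\delta=\sum_{i\le j}W_i,\qquad R_\delta=C-A_\delta,\qquad \mathcal F_\delta=\sigma(W_0,\dots,W_j).$$

We need four facts.

**(F1)** $R_\delta$ is independent of $\mathcal F_\delta$. Its covariance is $\delta^{2\nu}\varrho(u/\delta)$, which vanishes for $|u|\ge\delta$. The variables $R_\delta(s)$ and $\nabla R_\delta(s)$ are independent, with densities $\varphi_{\sigma_\delta}$ and $\varphi_{\tau_\delta}$, where $\sigma_\delta\asymp\delta^\nu$ and $\tau_\delta=\tau\delta^{\nu-1}$ for a constant $\tau>0$. Also $\varrho\ge0$ and $\varrho(0)-\varrho(u)\gtrsim\min(|u|,1)^2$. If $\nu<2$, Taylor expansion of $k$ gives $\varrho(0)-\varrho(u)=\tau^2|u|^2/2+O(|u|^{2\nu})$.

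**(F2)** For $j\ge1$, the law of $\delta_j^{-\nu}W_j(z+\delta_j\,\cdot)$ on $2B$ does not depend on $j$ or $z$. Gaussian tail bounds, a covering of $\mathbb T$, and the Borel-Cantelli lemma give $\|\nabla^mW_j\|_\infty=O(\delta_j^{\nu-m}\sqrt j)$ almost surely, for each $m$.

**(F3)** Let $G$ be a centered Gaussian element of $C^1(B)$ under which every nonzero continuous linear functional has positive variance. Then $G$ has full support. By lower semicontinuity and compactness, for each nonempty open set $U$ and each $M$,

$$\inf\{\Pr(a+G\in U):\|a\|_{C^2(B)}\le M\}>0.$$

This applies to $\delta^{-\nu}R_\delta(z+\delta\,\cdot)$ and, for $m\ge1$, to $\delta^{-\nu}(R_\delta-R_{2^{-m}\delta})(z+\delta\,\cdot)$. Their laws do not depend on $z$ or $\delta$. Their spectral densities are positive near zero, and the Fourier transform of a nonzero compactly supported distribution cannot vanish on an open set.

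**(F4)** Suppose $\delta=\delta(h)\to0$ and $E[e^{itZ_h}\mid\mathcal F_\delta]\to e^{-t^2v/2}$ in probability on $\Omega$, for every $t$, where $v$ is $\sigma(C)$-measurable. Then $Z_h\to v^{1/2}N_1$ stably on $\Omega$. Indeed, for an event $E\subset\Omega$ in $\sigma(C)$, replace $1_E$ by $\Pr(E\mid\mathcal F_\delta)$, at a cost that vanishes in $L^1$.

### A.2 Proof of Lemma 2

Put $q=\nu+(\nu-1)d$, so that $q<d$ if and only if $\nu<\nu^*$.

Suppose first that $\nu\ge2$, and take $\nu'\in(\nu^*,2)$. On $\Omega_c\cap\{\|C\|_{C^{1,\nu'-1}}\le M\}$, the set $\{|C-x|\le M\delta^{\nu'},\ |\nabla C|\le M\delta^{\nu'-1}\}$ contains a ball of radius $\delta$. Its expected volume is $O(\delta^{\nu'+(\nu'-1)d})=o(\delta^d)$, so $\Omega_c$ is null. In Steps 1 to 3 we assume $\nu<2$.

*Step 1: good scales.* Define

$$a_{\delta,z}(u)=\delta^{-\nu}\big(A_\delta(z+\delta u)-x\big),\qquad \zeta_i(z)=\sum_{m=0}^2\delta_i^{m-\nu}\sup_{B(z,\delta_i)}|\nabla^mW_i|.$$

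Suppose $C(z)=x$ and $\nabla C(z)=0$. Then $A_\delta(z)-x=-R_\delta(z)$ and $\nabla A_\delta(z)=-\nabla R_\delta(z)$. Bound these by the terms $i>j$, and bound $\nabla^2A_\delta$ by the terms $i\le j$. With $\alpha_0=\min(\nu-1,2-\nu)$, this gives

$$\|a_{\delta_j,z}\|_{C^2(B)}\lesssim \mathcal N_j(z):=\sum_i2^{-\alpha_0|i-j|}\zeta_i(z). \tag{4}$$

For fixed $z$, the $\zeta_i(z)$ are independent with uniformly bounded exponential moments, and this remains true with doubled radii. Apply Markov's inequality on a $\delta_J$-net of $O(2^{Jd})$ points. For a large constant $M_0$, almost surely

$$\sup_z\sum_{i\le J}\zeta_i(z)\le M_0J\quad\text{for all large }J.$$

In particular $\sup_z\zeta_i(z)\le M_0i$ for large $i$. Hence $\sup_z\sum_{j\le J}\mathcal N_j(z)\lesssim J$ for large $J$. By (4), there is a constant $M$ such that, almost surely on $\Omega_c$, infinitely many of the events

$$H_\delta=\{\|a_{\delta,z}\|_{C^2(B)}<M\text{ for some }z\}\in\mathcal F_\delta$$

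occur. On $H_\delta$, choose such a $z$ measurably from a countable dense set. Lévy's zero-one law now yields the following principle, for events $E$ determined by $(W_j)$:

$$\text{if }\Pr(E\mid\mathcal F_\delta)\ge c>0\text{ on }H_\delta\text{ for all }\delta,\text{ then }\Omega_c\subset E\text{ a.s.} \tag{5}$$

The functions with a regular zero inside $B$ form an open subset of $C^1(B)$. By (F3) and (5), almost surely on $\Omega_c$ the level set also contains a regular point. Thus $f(x|C)>0$ there, as it is on $\Omega_r$.

*Step 2: a martingale.* Let

$$\pi_\delta(s)=\varphi_{\sigma_\delta}(A_\delta(s)-x)\,\varphi_{\tau_\delta}(\nabla A_\delta(s))\lesssim\delta^{-q}.$$

This is the conditional density of $(C(s),\nabla C(s))$ at $(x,0)$, so it is a martingale as $\delta$ decreases. The measures $\mu_\delta=\pi_\delta(s)\,ds$ therefore converge weakly, almost surely, to a finite measure $\mu$.

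Suppose $q\ge d$. Fix $m$ and put $\delta'=2^{-m}\delta$. On $H_\delta$, (F3) gives conditional probability at least $c(m)>0$ that $\delta^{-\nu}(A_{\delta'}(z+\delta\,\cdot)-x)$ has $C^1(B)$ norm below $2^{-m\nu}$. In that case $\mu_{\delta'}(\mathbb T)\gtrsim\delta^d(\delta')^{-q}\ge2^{md}$, with a constant independent of $m$. By (5), $\sup_\delta\mu_\delta(\mathbb T)=\infty$ almost surely on $\Omega_c$. So $\Omega_c$ is null, which proves part 1.

For later use, note that

$$E\big[\pi_\delta(z)\,\|a_{\delta,z}\|_{C^2(B)}\big]\lesssim E[\mathcal N_j(z)\mid C(z)=x,\nabla C(z)=0]\lesssim1,\qquad\delta=\delta_j. \tag{6}$$

The first inequality is Bayes' rule with (4). For the second, $\mathcal N_j(z)$ is a seminorm of $(W_i)$ with bounded second moment. Regress $(W_i)$ on the nondegenerate vector $(C(z),\nabla C(z))$. Jensen's inequality bounds the expected seminorm of the residual, and Cauchy-Schwarz bounds the seminorm of each regression coefficient.

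*Step 3: the case $q<d$.* Put $\pi^\epsilon(s)=\varphi_\epsilon(C(s)-x)\varphi_\epsilon(\nabla C(s))$. Then $E[\pi^\epsilon(s)\mid\mathcal F_\delta]\lesssim\delta^{-q}$, and this conditional mean tends to $\pi_\delta(s)$ as $\epsilon\to0$.

Given $\mathcal F_{\delta'}$ with $\delta'\le|s-t|$, the variables $\pi^\epsilon(s)$ and $\pi^\epsilon(t)$ are independent. Conditioning first at the largest scale $\delta'\le\min(|s-t|,\delta)$ gives

$$E[\pi^\epsilon(s)\pi^\epsilon(t)\mid\mathcal F_\delta]\lesssim\delta^{-q}\min(|s-t|,\delta)^{-q}. \tag{7}$$

Taking $\delta=\delta_0$ bounds the unconditional moment by a multiple of $|s-t|^{-q}$. Hence $\mu_\delta(w)$ is bounded in $L^2$, and $E\operatorname{Var}(\int w\pi^\epsilon\mid\mathcal F_\delta)\lesssim\delta^{d-q}$. Letting $\epsilon\to0$ and then $\delta\to0$ shows that $\int w\pi^\epsilon\to\mu(w)$ in $L^2$. This proves part 2, with $\Lambda_c=(2\pi)^d\mu$.

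On $H_\delta$, take a continuous $w$ between the indicators of $B(z,\delta/2)$ and $B(z,\delta)$. Then $E[\mu(w)\mid\mathcal F_\delta]\gtrsim\delta^{d-q}$, while (7) gives $E[\mu(w)^2\mid\mathcal F_\delta]\lesssim\delta^{2(d-q)}$. Cauchy-Schwarz and (5) show that $\mu\ne0$ almost surely on $\Omega_c$.

*Step 4: the remaining claims.* When $q<d$, Fatou's lemma and (7) show that $E[\mu\otimes\mu]$ is absolutely continuous.

On $\Omega_r$, the measures $\varphi_\epsilon(C(s)-x)\,ds$ converge weakly to a nonzero measure $\mu'$ equivalent to $\Lambda_r$. The density of $(C(s),C(t))$ is $O(|s-t|^{-1})$, so $E[1_{\Omega_r}\mu'\otimes\mu']$ is also absolutely continuous. The set $\{(s,t):g(s)=g(t)\}$ is Lebesgue null by Assumption 2, and part 3 follows.

Finally, $\Omega_r$ is nonempty and open in $C^1(\mathbb T)$, where $Q_\nu$ has full support. If $q<d$, then $E\mu(\mathbb T)>0$, while $\int\pi^\epsilon\to0$ off $\Omega_c$. This proves part 4. ∎

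### A.3 Smoothing Bias at a Regular Value

Call a real function $\psi$ *band-limited* if $\widetilde\psi\in C_c^\infty(\mathbb R\setminus\{0\})$.

**Lemma 3** *Let $w\in C^\infty(\mathbb T)$ and let $\psi$ be band-limited.*

1. *$h^{-\beta}Z_h(\psi,w)\to(\kappa(\psi)\Lambda(w^2))^{1/2}N_1$ stably on $\Omega$.*
2. *There are events $E_M$, increasing almost surely to $\Omega$, such that for each $M$, $\|1_{E_M}Z_h(\psi,w)\|_{L^2}\lesssim h^\beta$ for $h\le1$. The bound is uniform when $\widetilde\psi$ ranges over a bounded subset of $C_c^\infty(\mathbb R\setminus\{0\})$.*

**Proof on $\Omega_r$.** Fix $\nu'\in(1,\min(\nu,2))$. Take $\delta\asymp h^{1-\eta}$, with $\eta>0$ so small that each of

$$\delta^\nu/h,\qquad (\delta^\nu/h)^4\delta^dh^{-1-2\beta},\qquad (\delta/h)^{d+2\nu}(\delta^{\nu'}/h+\delta) \tag{8}$$

is bounded by a positive power of $h$. This is possible because it holds at $\eta=0$.

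Write $A=A_\delta$ and $R=R_\delta$. For a large fixed integer $m_0$, let $G_\delta\in\mathcal F_\delta$ be the event that

- $\|A\|_{C^{1,\nu'-1}}\le M$;
- $\|\nabla^mA\|_\infty\le M\delta^{1-m}$ for $1\le m\le m_0+1$;
- $|\nabla A|\ge1/M$ on $\{|A-x|\le1/M\}$.

By (F2), the events $E_M=\Omega_r\cap\bigcap_{\delta\le1/M}G_\delta$ increase almost surely to $\Omega_r$. We work on $G_\delta$, where the following estimates have deterministic constants.

For band-limited $\chi$,

$$\int|\chi((A-x)/h)|\,ds\lesssim h,\qquad \Big|\int w\,\chi((A-x)/h)\,ds\Big|\lesssim(h/\delta)^{m_0}. \tag{9}$$

To see this, restrict smoothly to $\{|A-x|\le1/(2M)\}$, at a cost $O(h^\infty)$. The first bound follows from the implicit function theorem. For the second, $\chi$ has Schwartz antiderivatives of all orders. Integrate by parts $m_0$ times along $\nabla A/|\nabla A|^2$. Each step gains $h$ and loses at most $\delta^{-1}$.

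Taylor expansion gives $Z_h=\sum_{j<J}I_j+\text{remainder}$, where

$$I_j=\frac{h^{-1-j}}{j!}\int w\,R^j\,\psi^{(j)}((A-x)/h)\,ds.$$

The remainder has conditional $L^2$ norm $O(h^{-1}(\delta^\nu/h)^J)$, which is $o(h^\beta)$ for large $J$. Since $E[R(s)^j]$ does not depend on $s$, (9) makes every $E[I_j\mid\mathcal F_\delta]$ of order $o(h^\beta)$ for large $m_0$. By finite range and (9),

$$\operatorname{Var}(I_j\mid\mathcal F_\delta)\lesssim(\delta^\nu/h)^{2j}\delta^d/h,$$

which is $o(h^{2\beta})$ for $j\ge2$ by (8). Hence $Z_h=I_1+o(h^\beta)$ in conditional $L^2$.

Given $\mathcal F_\delta$, the term $I_1$ is centered Gaussian. Its variance is a double integral over $s$ and $s+u$, with $|u|\le\delta$. Replace $w(s+u)$ by $w(s)$ and $A(s+u)$ by $A(s)+\nabla A(s)\cdot u$. By (8) and (9), the error is

$$O\big(h^{-3}\delta^{d+2\nu}(\delta^{\nu'}/h+\delta)\big)=o(h^{2\beta}).$$

With $y=(A(s)-x)/h$, Fourier inversion turns what remains into

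$$h^{-4}\int w(s)^2\psi'(y)\Big[\frac1{2\pi}\int i\xi\,\widetilde\psi(\xi)e^{i\xi y}\gamma_\delta\big(\xi\nabla A(s)/h\big)\,d\xi\Big]ds.$$

The region $|A-x|>1/(2M)$ contributes $O(h^\infty)$. Elsewhere we use $\gamma_\delta(\lambda)\sim|\lambda|^{-d-2\nu}$, valid as $\delta|\lambda|\to\infty$. Define $\Psi$ by $\widetilde\Psi(\xi)=i\xi|\xi|^{-d-2\nu}\widetilde\psi(\xi)$. Then

$$h^{-2\beta}\operatorname{Var}(I_1\mid\mathcal F_\delta)=\int_{|A-x|\le1/(2M)}w^2|\nabla A|^{-d-2\nu}(\psi'\Psi)_h(A-x)\,ds+o(1).$$

The right side is bounded, which proves part 2. (For $h$ bounded away from zero, that claim is trivial.)

On $E_M$, we have $A\to C$ in $C^1$. By the coarea formula, the right side tends to $\Lambda_r(w^2)\int\psi'\Psi$. Plancherel's identity gives $\int\psi'\Psi=\kappa(\psi)$, and (F4) proves part 1. ∎

### A.4 Smoothing Bias at a Critical Value

**Proof of Lemma 3 on $\Omega_c$.** Here $\nu<\nu^*<2$.

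Let $G$ be a centered stationary Gaussian field and $a$ a fixed function. With $u=t-s$, the variables $G(t)-G(s)$ and $(G(s)+G(t))/2$ are independent. Call their variances $v_-(u)$ and $v_+(u)$. Fourier inversion shows that $E[\psi_h(a(s)+G(s))\psi_h(a(t)+G(t))]$ equals

$$\frac1{4\pi^2}\iint\widetilde\psi\big(h\xi+\tfrac{h\xi'}2\big)\widetilde\psi\big(-h\xi+\tfrac{h\xi'}2\big)\,e^{i\xi(a(t)-a(s))+\frac i2\xi'(a(s)+a(t))-\frac12\xi^2v_--\frac12\xi'^2v_+}\,d\xi\,d\xi'. \tag{10}$$

On the support of the integrand, $\max(|\xi|,|\xi'|)\asymp1/h$.

*Step 1: the unconditional second moment.* Take $G=C$ and $a=-x$, and call the result $\Gamma_0(u)$. Here $v_+\ge1$ and $v_-(u)\gtrsim|u|^2$. For small $c$, the region $|\xi'|>c/h$ contributes $O(h^\infty)$, and elsewhere $|h\xi|\asymp1$. Rescale $u$ by $h$ and $\xi$ by $1/h$. The integrand is then dominated by a multiple of $e^{-c'|u|^2-\xi'^2/2}$, on a bounded range of $\xi$. Dominated convergence gives

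$$\int|\Gamma_0(u)|\,du\lesssim h^{d-1},\qquad h^{1-d}EZ_h^2\to(2\pi)^d\kappa(\psi)\,\bar\pi\int w^2, \tag{11}$$

where $\bar\pi$ is the density of $(C(s),\nabla C(s))$ at $(x,0)$. This proves part 2, with $E_M=\Omega_c$. The limit in (11) equals $\kappa(\psi)E\Lambda_c(w^2)$.

*Step 2: the conditional variance.* Since $\nu<\nu^*$, we may take

$$\delta\asymp h^b,\qquad \frac{d+1}{2d}<b<\frac1\nu.$$

Then $\theta=h/\delta^\nu$ is of the order of a positive power of $h$. Put $l=\log(1/h)$ and $\rho=\theta\delta l$. Because $\sigma_\delta\asymp h/\theta$ and $\psi$ is band-limited, $E[Z_h\mid\mathcal F_\delta]=O(h^\infty)$.

Let $\Gamma(s,t)$ be (10) with $G=R_\delta$ and $a=A_\delta-x$. By (F1), $v_+\gtrsim\delta^{2\nu}$, and $v_-(u)\gtrsim h^2l^2$ for $|u|>\rho$. Thus $\Gamma(s,s+u)=O(h^\infty)$ for $|u|>\rho$.

Let $\chi_0$ be a Lipschitz function with values in $[0,1]$, equal to one on $[0,1]$ and zero beyond $2$. Put

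$$\chi(s)=\chi_0\Big(\frac{|a(s)|}{\delta^\nu l}\Big)\,\chi_0\Big(\frac{|\nabla a(s)|}{\delta^{\nu-1}l}\Big).$$

Subtracting the nonnegative quantity $E[Z_h(\psi,(1-\chi)w)^2\mid\mathcal F_\delta]$ and using symmetry gives

$$E[Z_h^2\mid\mathcal F_\delta]\ge\iint w(s)w(t)\,\chi(s)(2-\chi(t))\,\Gamma(s,t)\,ds\,dt. \tag{12}$$

By (F2), $\|\nabla^2a\|_\infty\le\delta^{\nu-2}l$ with probability tending to one. On that event, for $\chi(s)\ne0$, $t=s+u$ and $|u|\le\rho$,

$$a(t)-a(s)=\nabla a(s)\cdot u+O(h\theta l^3)=O(\delta^\nu\theta l^2),\qquad \chi(t)-\chi(s)=O(\theta l),$$

$$v_-(u)=\tau_\delta^2|u|^2+O\big(h^2l^2(\theta l)^{2\nu-2}\big),\qquad v_+(u)=\sigma_\delta^2\big(1+O(\theta^2l^2)\big).$$

The product of Fourier transforms in (10) is $|\widetilde\psi(h\xi)|^2+O(h|\xi'|)$. Make these replacements and integrate over $\xi'$. For some $\alpha>0$,

$$\Gamma(s,s+u)=\frac{\varphi_{\sigma_\delta}(a(s))}{2\pi}\int|\widetilde\psi(h\xi)|^2e^{i\xi\nabla a(s)\cdot u-\xi^2\tau_\delta^2|u|^2/2}\,d\xi+O\Big(\frac{\theta^\alpha}{h\delta^\nu}\Big).$$

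Replacing $w(t)(2-\chi(t))$ in (12) by its value at $s$ causes an error of the same order. The support of $\chi$ has expected volume $O(\delta^ql^{d+1})$. The total error in (12) is therefore

$$O_p\big(\delta^ql^{d+1}\rho^d\theta^\alpha h^{-1}\delta^{-\nu}\big)=O_p(h^{d-1}\theta^\alpha l^{2d+1})=o_p(h^{d-1}).$$

In the main term, extend the $u$ integral to $\mathbb R^d$, at a cost $O(h^\infty)$. The Gaussian integral equals $(2\pi)^d|\xi|^{-d}\varphi_{\tau_\delta}(\nabla a(s))$. Also, $\pi_\delta=O(h^\infty)$ wherever $\chi<1$. Hence

$$v_h:=h^{1-d}E[Z_h^2\mid\mathcal F_\delta]\ge(2\pi)^d\kappa(\psi)\mu_\delta(w^2)+o_p(1)=v+o_p(1),$$

where $v=\kappa(\psi)\Lambda_c(w^2)$. Since $v_h\ge0$, dominated convergence gives $E(v-v_h)^+\to0$. By (11), $Ev_h\to Ev$. Therefore $v_h\to v$ in $L^1$.

*Step 3: normality.* We use the following bound from Stein's method (Ross (2011, Section 3.2)). Let $\xi_i$ be centered variables with a dependency graph of bounded degree, and let $\varsigma^2$ be the variance of their sum. The Wasserstein distance from $\sum\xi_i/\varsigma$ to $N(0,1)$ is at most a constant, depending only on the degree, times

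$$\varsigma^{-3}\sum E|\xi_i|^3+\varsigma^{-2}\Big(\sum E\xi_i^4\Big)^{1/2}.$$

Partition $\mathbb T$ into equal cubes of side between $\delta$ and $2\delta$. Let $\xi_i$ be the contribution of cube $i$ to $h^{-\beta}Z_h$, centered given $\mathcal F_\delta$. By (F1), adjacency of cubes is a conditional dependency graph.

We have $|\xi_i|\lesssim\delta^dh^{-1-\beta}\asymp h^{bd-(d+1)/2}\to0$. The first bound in (11) gives $E\sum\xi_i^2\lesssim1$. So the conditional sums of third and fourth absolute moments are $o_p(1)$.

The conditional characteristic function therefore tends in probability to $e^{-t^2v/2}$. On $\{v>0\}$ this follows from the Stein bound, and on $\{v=0\}$ from Step 2 alone. Now apply (F4). ∎

### A.5 Proof of Proposition 1

Put $D_h(\psi,w)=Z_h(\psi,w)-\widetilde\psi(0)L_w(x)$.

**Lemma 4** *Let $w\in C^\infty(\mathbb T)$. Let $\psi$ be a real Schwartz function with $\widetilde\psi(\xi)-\widetilde\psi(0)=O(|\xi|^m)$ for an integer $m\ge1$. On $\Omega$,*

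$$D_h(\psi,w)=O_p\big(h^{\min(\beta,m)}\log(1/h)\big).$$

*If $m>\beta$, then $h^{-\beta}D_h(\psi,w)\to(\kappa(\psi)\Lambda(w^2))^{1/2}N_1$ stably on $\Omega$.*

**Proof.** Take an even $\Phi\in C_c^\infty(\mathbb R)$ equal to one near zero. Define band-limited functions $\psi^{[j]}$ through their Fourier transforms

$$\big(\widetilde\psi(2^j\xi)-\widetilde\psi(0)\big)\big(\Phi(\xi)-\Phi(2\xi)\big),\qquad j\in\mathbb Z.$$

After division by $\min(1,2^{jm})$, these transforms form a bounded subset of $C_c^\infty(\mathbb R\setminus\{0\})$. Choose $j_0$ with $2^{-j_0}h\in(1/2,1]$. Telescoping and (3) give, almost surely,

$$D_h(\psi,w)=\sum_{j>j_0}Z_{2^{-j}h}(\psi^{[j]},w)+O(h^m). \tag{13}$$

The last term comes from a bounded range of frequencies, and its bound is deterministic.

By Lemma 3, the $j$-th term has $L^2$ norm $O(h^\beta2^{-j\beta}\min(1,2^{jm}))$ on $E_M$. Summing proves the first claim.

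If $m>\beta$, these bounds are summable over $\mathbb Z$. The sum over $|j|\le J$ is $Z_h$ applied to one band-limited function, whose $\kappa$ tends to $\kappa(\psi)$ as $J\to\infty$. Lemma 3 then proves the second claim. ∎

Step 1 of Section A.4 uses only $\nu>1$. Inserting (11) into (13) proves Remark 3 in the same way.

**Proof of Proposition 1.** Write $\widehat m(x)-m(x,C)=J_n/\widehat f_h(x)$, where

$$J_n=\frac1n\sum_i\big(Y_i-m(x,C)\big)K_h(X_i-x).$$

By (3) and Condition 2, $\widehat f_h(x)\to f(x|C)$ in probability. Since $L_{pg}(x)=\bar gL_p(x)$, Taylor expansion of $m_1$ and (3) give

$$E[J_n\mid C]=D_h(K,pg)-\bar gD_h(K,p)+\sum_{j=1}^{\ell-1}\frac{h^jm_1^{(j)}(x)}{j!}D_h(u^jK,p)+O_p(h^\ell).$$

The Fourier transform of $u^jK$ vanishes to order $\ell-j$ at zero. By Lemma 4, the sum and the remainder are $o_p(h^\beta)$.

Linearity in $w$ gives joint stable convergence of $h^{-\beta}D_h(K,pg)$ and $h^{-\beta}D_h(K,p)$. Since $\bar g$ is $\sigma(C)$-measurable,

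$$h^{-\beta}E[J_n\mid C]\to f(x|C)V^{1/2}N_1\quad\text{stably on }\Omega.$$

Given $C$, the summands of $J_n$ are i.i.d. By (3), $h$ times their variance tends to $f(x|C)^2V_0$, and their third absolute moment is $O(h^{-2})$. Lyapunov's theorem applies conditionally to $(nh)^{1/2}(J_n-E[J_n\mid C])$. The bias is $\sigma(C)$-measurable, so conditioning the joint characteristic function on $C$ gives the joint limit. This proves parts 1 and 2.

For part 3, the statistic $\widehat f_{h_r}(x)-\widehat f_{2h_r}(x)$ equals $Z_{h_r}(K-K_2,p)+O_p(h_r^{\beta_r})$, where $K_2=K(\cdot/2)/2$. By Lemma 4, it is $O_p(h_r^{\beta_r})$ on $\Omega_r$. On $\Omega_c$, after division by $h_r^{\beta_c}$, it has a mixed normal limit with positive variance. Since $\beta_c<\beta_r$, the rule selects the correct bandwidth with probability tending to one on each event. ∎

### A.6 Proof of Proposition 2

We reveal the whole shock except for the signs of many small bumps near the level set. The data carry a bounded amount of information about these signs, yet the signs move $m(x,C)$ by the stated order.

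Fix a smooth radial $\vartheta$ supported in $B(0,1/4)$, with $0\le\vartheta\le1=\vartheta(0)$. For a unit vector $e$, put $\vartheta_e(u)=(e\cdot u)\vartheta(u)$. Let $L_w[F]$ denote (2) with the function $F$ in place of $C$.

**Lemma 5** *There is $\eta>0$ with the following property. Suppose $F\in C^1(B)$ and*

$$0<t\le\eta,\qquad\|F-e\cdot u\|_{C^1}\le\eta,\qquad|\nabla F(u)-\nabla F(u')|\le\eta t\ \text{ for }|u-u'|\le t. \tag{14}$$

*For Lipschitz $w$, put $\Delta=L_w[F+t\vartheta_e]-L_w[F-t\vartheta_e]$. Then $\Delta(y)=0$ for $|y|>1$, and $|\Delta|\lesssim t(|w(0)|+\operatorname{Lip}w)$. If $\operatorname{Lip}w\le\eta|w(0)|$, then $|\Delta(0)|\gtrsim t|w(0)|$.*

**Proof.** Rotate so that $e$ is the first coordinate vector, and write $u=(u_1,\bar u)$. Only the cylinder $|u_1|\le1/2$, $|\bar u|\le1/4$ matters, which gives the support claim.

Along each segment with $\bar u$ fixed, the functions $F\pm t\vartheta_e$ increase and have the same endpoint values. If they attain $y$, they do so at points $u^\pm=(y,\bar u)+O(\eta)$ with $|u^+-u^-|\le t$. Their derivatives along the segment at these points are $1+O(\eta)$. By (14), the two derivatives differ by $2t\,\partial_1\vartheta_e(y,\bar u)+O(\eta t)$. If they do not attain $y$, then $\partial_1\vartheta_e(y,\bar u)=0$.

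Each density is the integral over $\bar u$ of the weight divided by that derivative. Hence

$$\Delta(y)=-2t\,w(0)\int\partial_1\vartheta_e(y,\bar u)\,d\bar u+O\big(\eta t|w(0)|+t\operatorname{Lip}w\big).$$

At $y=0$, the integral is $\int\vartheta(0,\bar u)\,d\bar u>0$. ∎

**Proof of Proposition 2.** Subtracting $m_1$, we may assume that $m_1=0$. We may also assume that $T_n\in g(\mathbb T)$.

By Lemma 2, $\Omega$ is almost surely a countable union of events

$$\Omega'=\Omega\cap\{\Lambda(O_1)>0,\ \Lambda(O_2)>0\},$$

where $O_1,O_2$ are open balls whose images under $g$ are a positive distance apart. It suffices to treat one $\Omega'$. Fix $\epsilon_0>0$, put $h=n^{-1/(2\beta+1)}$, and choose

$$\delta\asymp h,\quad N=\delta^{1-d}\quad\text{on }\Omega_r;\qquad\delta^\nu\asymp h,\quad N=\delta^{q-d}\quad\text{on }\Omega_c.$$

With $D=\delta^{d+\nu}/h^2$, both cases satisfy

$$N\to\infty,\qquad ND^2\asymp h^{2\beta}. \tag{15}$$

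*Step 1: extracting bumps.* Define an $\mathcal F_\delta$-measurable open set $\mathcal S$ as follows.

- In the regular case, $\mathcal S=\{|A_\delta-x|<\delta^2,\ \nabla A_\delta\ne0\}$.
- In the critical case, $\mathcal S=\{z:\|a_{\delta,z}\|_{C^2(B)}<M_1\}$, for a large constant $M_1$.

Choose greedily, from a countable dense set, a maximal $4\delta$-separated family $\{z_b\}$ in $\mathcal S\cap(O_1\cup O_2)$. In the regular case, put $v_b=|\nabla A_\delta(z_b)|$ and $e_b=\nabla A_\delta(z_b)/v_b$. In the critical case, put $v_b=\delta^{\nu-1}$ and let $e_b$ be the first coordinate vector. Let $\vartheta^b(s)=\delta^\nu\vartheta_{e_b}((s-z_b)/\delta)$.

For an integer $m\ge\nu+d/2$, we have $1/\gamma_\delta(\lambda)\lesssim\delta^{-d-2\nu}(1+\delta|\lambda|)^{2m}$. The bumps have disjoint supports. By Parseval's identity, the squared Cameron-Martin norm of $\sum c_b\vartheta^b$ for $R_\delta$ is thus $O(\sum c_b^2)$. By duality, for a small constant $a\in(0,\eta/2]$,

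$$\operatorname{Cov}R_\delta-a^2\sum_b\vartheta^b\otimes\vartheta^b\ge\tfrac12\operatorname{Cov}R_\delta. \tag{16}$$

On an extended probability space we can therefore write

$$C=C^\circ+a\sum_b\xi_b\vartheta^b,\qquad C^\circ=A_\delta+R^\circ.$$

Given $\mathcal F_\delta$, the $\xi_b$ are i.i.d. standard normal, and $R^\circ$ is an independent Gaussian field whose covariance is the left side of (16). Put

$$F_b(u)=\frac{C^\circ(z_b+\delta u)-x}{\delta v_b},\qquad t_b=\frac{a|\xi_b|\delta^{\nu-1}}{v_b}.$$

Call $b$ *usable* if $1\le|\xi_b|\le2$, if $1/M\le\delta v_b/h\le M$, and if $(F_b,t_b,e_b)$ satisfies (14). Usability does not depend on the signs of the $\xi_b$.

*Step 2: counting usable bumps.* We claim that, for large $M$ and all large $n$, each $O_i$ contains at least $N/M$ usable centers, outside a subset of $\Omega'$ of probability at most $\epsilon_0$.

In the regular case, $A_\delta\to C$ in $C^1$, and the level set is a hypersurface meeting $O_i$. So $O_i$ contains at least a positive random multiple of $\delta^{1-d}$ centers, and the $v_b$ stay bounded above and away from zero.

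Choose $\alpha$ with $1-1/\nu<\alpha<\min(\nu-1,1)$. Since $\max|\xi_b|=O_p(\sqrt{\log n})$, (F2) gives

$$\|C^\circ-C\|_{C^{1,\alpha}}=o_p(1),\qquad\|C^\circ-A_\delta\|_\infty=o_p(\delta).$$

Thus $\|F_b-e_b\cdot u\|_{C^1}=o_p(1)$, uniformly in $b$. When $1\le|\xi_b|\le2$, we have $t_b\asymp\delta^{\nu-1}$, and the oscillation in (14) is $O_p((\delta t_b)^\alpha)=o_p(t_b)$. The law of large numbers for the $\xi_b$ proves the claim.

In the critical case, (6) gives $E\mu_\delta(\mathbb T\setminus\mathcal S)\lesssim1/M_1$, and $\liminf\mu_\delta(O_i)>0$ on $\Omega'$. Recall that $\pi_\delta\lesssim\delta^{-q}$. For large $M_1$, the volume of $\mathcal S\cap O_i$ is therefore at least a constant times $\delta^q$, outside a subset of $\Omega'$ of probability $\epsilon_0/2$. So $O_i$ contains at least a constant times $N$ centers.

Now consider the events

$$\{\|F_b-u_1\|_{C^1}<\eta a/2,\ 1\le|\xi_b|\le2\}.$$

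They imply usability. They are independent given $\mathcal F_\delta$, because the covariance of $R^\circ$ vanishes between distinct balls $B(z_b,\delta)$. On each ball, the rescaled $R^\circ$ has a fixed law, to which (F3) applies by (16). The conditional probabilities of these events are thus bounded below, and the claim follows.

*Step 3: the information in the signs.* When enough usable indices exist, retain the first $\lceil N/M\rceil$ in each $O_i$. Let $\mathcal G$ be generated by $\mathcal F_\delta$, $C^\circ$, all $|\xi_b|$, and the signs not retained. Given $\mathcal G$, the shock is $C^\omega$, where the retained signs $\omega_b$ are independent and uniform.

On $\Omega$, the level set of $C$ contains a regular point. All the $C^\omega$ lie within $O(\delta^{\nu-1})$ of $C$ in $C^1$. By the implicit function theorem, for large $M_2$ and $n$,

$$L_p[C^\omega](y)\ge1/M_2\quad\text{for all }\omega\text{ and }|y-x|\le Mh, \tag{17}$$

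outside a further subset of $\Omega'$ of probability at most $\epsilon_0$. Let $\mathcal E\in\mathcal G$ be the event that enough usable indices exist and (17) holds.

Given $C^\omega$, the density of $(X_i,Y_i)$ at $(y,y')$ is $L_w[C^\omega](y)$, with $w=p\,\varphi_{\sigma_\varepsilon}(y'-g)$. This is additive over disjoint regions of $\mathbb T$, so it has the form

$$f_\omega=\bar f+\sum_b\omega_bf_b,$$

where $\bar f$ is its average over $\omega$. Rescaling ball $b$ to $B$ multiplies occupation densities by $\delta^{d-1}/v_b$, and $\delta^{d-1}t_b/v_b\asymp D$. By Lemma 5, $f_b$ vanishes for $|y-x|>Mh$. On $\mathcal E$, for $|y-x|\le Mh$, Lemma 5 and (17) give

$$|f_b|\lesssim De^{-y'^2/(2\sigma_\varepsilon^2)+c|y'|},\qquad \bar f\gtrsim e^{-y'^2/(2\sigma_\varepsilon^2)-c|y'|}.$$

By (15), the divergence $\chi^2_\omega=\int(f_\omega-\bar f)^2/\bar f$ satisfies

$$E[\chi_\omega^2\mid\mathcal G]=\sum_b\int f_b^2/\bar f\lesssim ND^2h\lesssim1/n\quad\text{on }\mathcal E.$$

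Let $\bar P$ keep the law of $(\mathcal G,\omega)$, but draw the data i.i.d. from $\bar f$, independently of $\omega$ given $\mathcal G$. The likelihood ratio has conditional second moment $(1+\chi^2_\omega)^n$. For any event $E\subset\mathcal E$ and any $H>0$, Markov's inequality and Cauchy-Schwarz give

$$\Pr(E)\le O(1/H)+e^{H/2}\bar P(E)^{1/2}. \tag{18}$$

*Step 4: anti-concentration.* Choose $M_3$ with $\Pr(f(x|C)>M_3)\le\epsilon_0$. If $f(x|C)\le M_3$ and $|T_n-m(x,C)|\le\epsilon h^\beta$, then

$$|L_{p(g-T_n)}(x)|\le\epsilon M_3h^\beta. \tag{19}$$

Under $\bar P$, condition on $\mathcal G$ and the data. Then $T_n$ is fixed, and $L_{p(g-T_n)}(x)=d_0+\sum_b\omega_bd_b$ with fixed coefficients.

On at least one of $O_1,O_2$, the function $|g-T_n|$ is bounded below by a positive constant. The rescaled weights have Lipschitz constant $O(\delta)$. By Lemma 5, for large $n$, at least $N/M$ coefficients satisfy $|d_b|\gtrsim D$.

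Erdős (1945) shows that if $N'$ coefficients have modulus at least $D'$, a sum with independent uniform signs falls in a given open interval of length $2D'$ with probability $O(N'^{-1/2})$. Let $E$ be the intersection of $\mathcal E$ with the event (19). By (15),

$$\bar P(E)\lesssim(1+\epsilon h^\beta/D)N^{-1/2}\lesssim N^{-1/2}+\epsilon.$$

Insert this in (18), and let $n\to\infty$, $\epsilon\to0$, and $H\to\infty$, in that order. The limit in the proposition, restricted to $\Omega'$, is at most $3\epsilon_0$. Since $\epsilon_0$ is arbitrary, the proof is complete. ∎
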